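# The Topology Information Needed to Outperform Multi-Tier Multi-Rate Spatial Aloha

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an $N$-tier spatial Aloha network, the throughputs of the tiers, each divided by its best stand-alone Aloha value, sum to at most one. We determine how far this limit moves when the schedule of each tier may carry $b$ nats of information about node positions per unit of delivered throughput. We assume an interference-limited Poisson bipolar network with dense tiers, a finite rate table, Rayleigh fading unknown to the scheduler, and small $b$. We construct a guard-zone scheme and prove a converse for all schedulers. For fixed $N$, the two agree up to a factor $1\pm\eta$ in throughput and constant factors in two threshold conditions on the powers and distances. Away from these thresholds, the limiting throughput region is the convex hull of the chains of an explicit partial order on the tiers. With power control and link lengths spanning a ratio $\Delta\to\infty$, the budget for an $h$-fold gain in normalized sum throughput has threshold $\Delta^{-2/(h-1)}$, for each integer $h\ge2$. For fixed $N$ and $b\to0$, the largest possible α-fair gain over Aloha with optimized powers tends to $N$ if $\alpha=1$, and to one otherwise.**

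***Index Terms*—Spatial Aloha, multi-tier networks, α-fairness, control information, guard zones, throughput region.**

## I. Introduction

Random access is attractive in large device-to-device networks because node positions are expensive to learn. Xu, Liang, Boudreau, and Seyedmehdi [1] take this as the premise of a multi-tier, multi-rate spatial Aloha model, in which tiers differ in transmission power and transmitter-receiver (T-R) distance. Their MMTS algorithm selects one transmission probability per tier, and it is numerically close to the best such selection under α-fair utility.

A better optimizer cannot move far, since all Aloha operating points lie in one simplex (Section III-B). This leaves a question about the premise. If a little topology information is available, is multi-tier Aloha still nearly optimal?

For a single tier the answer is yes. For several tiers it can fail by a factor of $N$. Long links are scheduled sparsely, so short links can protect them by giving up very few transmissions. We determine when this is affordable, and we show that no other use of a small information budget does substantially better.

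For the model of [1] with dense tiers, and for schedulers that observe positions but not fading, we prove the following.

- For given powers and a small budget $b$, we bound the throughput region from both sides by polytopes defined through two pairwise conditions on the tiers. For fixed $N$, the bounds match as $b\to0$ whenever each condition holds or fails by a diverging factor (Theorem 6).
- With arbitrary per-link power control, we give corresponding bounds whose constants do not depend on $N$. They locate the information threshold for every integer gain in normalized sum throughput (Theorem 7 and Corollary 8).
- For fixed $N$ and a vanishing budget, proportional fairness can gain a factor approaching $N$ on suitable networks. For every other α, Aloha with channel inversion remains asymptotically optimal (Corollary 9).

Section II reviews earlier work, and Section III defines the problem. The scheme appears in Section IV and the information lower bounds in Section V. Section VI combines them, Section VII gives an example, and Section VIII concludes.

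## II. Related Works

### A. Spatial Aloha and Overlaid Networks

Spatial Aloha was analyzed in [2], and proportionally fair access with local position information in [3]. Linear throughput trade-offs between uncoordinated Poisson networks appear in [4], and receiver guard zones in [5].

The closest work to our construction is by Jeon *et al.* [6]. Using preservation regions, they show that a dense multihop network and a sparse one can simultaneously attain their stand-alone throughput scaling, and they note that more layers can be added. Concurrent scheduling of very different link lengths is also familiar in worst-case SINR scheduling [7]. Halldórsson and Tonoyan [8] bracket SINR feasibility between two conflict graphs, using fractional channel inversion.

We borrow both the layering and the power assignment from this literature. Those works do not charge for topology information. The new elements here are the dependence of the region on that information, the asymptotically exact throughput constants, and the converse.

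### B. Information Cost of Scheduling

Gallager [9] measured protocol overhead by its information content. Kang and Yu [10] bound the feedback needed for collision-free scheduling, without geometry. As in their scheme, ours announces the first acceptable entry of a shared random list. Our converse uses the standard entropy bound on selection bias (see [11]) and a random coloring in the spirit of [12].

**TABLE I: Main Notation**

| Symbol | Meaning |
|---|---|
| $\lambda_n,R_n,P_n$ | Intensity, T-R distance, and power of tier $n$ |
| $\gamma,\ \delta,\ \beta$ | Pathloss exponent, $2/\gamma$, and $2/(\gamma-2)$ |
| $Q_n$ | Mean received signal power $P_nR_n^{-\gamma}$ |
| $D_n$ | $R_n^2Q_n^{\beta}=(P_n/R_n^2)^\beta$ |
| $u_n$ | Throughput of tier $n$ relative to stand-alone Aloha |
| $b$ | Information budget per unit of throughput |

## III. System Model and Problem Formulation

### A. Multi-Tier Multi-Rate Network

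We use the model of [1], keeping the pairs whose receivers lie in a square of area $A\to\infty$. Tier $n$ has a Poisson number of labeled pairs, with mean $\lambda_nA$. Receivers are independent and uniform in the square. Each transmitter lies at distance $R_n$ from its receiver, in an independent uniform direction. The positions are denoted by $\Phi$.

The pathloss exponent is $\gamma>2$, fading is i.i.d. Rayleigh, and there is no noise. The SIR thresholds $0<T_1<\dots<T_L$ carry rates $0<\mathsf r_1<\dots<\mathsf r_L$. Put $a_l=\mathsf r_l-\mathsf r_{l-1}$, with $\mathsf r_0=0$.

We index tiers by $i,j,n$ and pairs by $k,m$. An active pair $k$, with transmitter $x_k$ and receiver $y_k$, has fading-averaged rate

$$\rho_k=\sum_{l=1}^La_l\prod_{m\ne k}\left(1+\frac{T_lP_m}{Q_k|x_m-y_k|^\gamma}\right)^{-1},\tag{1}$$

where $m$ runs over the active pairs. Removing an interferer or lowering its power can only increase $\rho_k$.

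Logarithms are natural. All constants may depend on $\gamma$ and the rate table, and $\lesssim$ hides factors that depend on nothing else.

### B. The Aloha Simplex

Define

$$c_\gamma=\int_{\mathbb R^2}\frac{dx}{1+|x|^\gamma},\qquad C_l=c_\gamma T_l^\delta,\qquad F(z)=\sum_la_le^{-C_lz}.$$

Let $\theta=\max_{z\ge0}zF(z)$, attained at $z^*$. By [1, Eq. (9)], Aloha with probabilities $p_n$ gives tier $n$ a throughput per unit area of $\lambda_np_nF(z_n)$, where $z_n=S/Q_n^\delta$ and $S=\sum_j\lambda_jp_jP_j^\delta$.

We assume that the tiers are *dense*, meaning $\lambda_nR_n^2\ge2z^*$. This is needed only for achievability. The best stand-alone Aloha throughput of tier $n$ is then $\theta/R_n^2$. Dividing by it gives

$$u_n=\frac{\lambda_np_nP_n^\delta}{S}\cdot\frac{z_nF(z_n)}{\theta}.$$

Every Aloha operating point therefore lies in

$$\Sigma=\Big\{\mathbf u\ge0:\sum_nu_n\le1\Big\}.$$

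Each point with $\sum_nu_n=1$ is attained by channel inversion (equal $Q_n$) with $\lambda_np_nR_n^2=u_nz^*$. For arbitrary powers, it is attained by time sharing among the tiers.

### C. Problem Statement

Let $W$ consist of the numbers of pairs and any shared randomness. Given those numbers, $W$ is independent of $\Phi$. A *scheduler* selects the set $X_n$ of active labels in each tier as an arbitrary function of $(W,\Phi)$. With *power control*, $X_n$ also specifies a power for each active pair, and it takes countably many values for each $W$.

Let $Z_n$ be the sum of $R_n^2\rho_k$ over the active pairs of tier $n$. A sequence of schedulers, with $A\to\infty$, has *budget* $b$ if

$$H(X_n\mid W)\le b\,\mathbb E[Z_n]/R_n^2+o(A),\qquad 1\le n\le N.\tag{2}$$

Thus each tier receives at most $b$ nats per unit of its own throughput. The entropy accounts for all position-dependent input to the decisions, whether sensed locally or sent by a controller. It is charged once per topology, as is appropriate under high mobility. Aloha and time sharing have budget zero.

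The region $\mathcal C(b)$ consists of all $\mathbf u\ge0$ for which some such sequence has $\liminf\mathbb E[Z_n]/(\theta A)\ge u_n$ for every $n$. With power control we write $\mathcal C_{\rm pc}(b)$. Our problem is to determine these regions for small $b$.

## IV. Aloha with Nested Guard Zones

### A. An Order on the Tiers

Suppose that tiers $i$ and $j$ both run at their stand-alone optimal loads. Tier $j$ barely disturbs tier $i$ if $Q_j\ll Q_i$. In the other direction, the tier-$i$ interference from beyond distance $g$ has order $P_iR_i^{-2}g^{2-\gamma}$. This equals $Q_j$ when $g^2=R_j^2D_i/D_j$. Protecting tier $j$ therefore silences a fraction of order $D_i/D_j$ of tier $i$.

Accordingly, for $\kappa>0$ and $i\ne j$, we write

$$i\prec_\kappa j\quad\text{if}\quad Q_j\le Q_i/\kappa\ \text{ and }\ D_i/D_j\le b/\kappa.\tag{3}$$

A set of tiers is *κ-conflicting* if no two of its members are related. Define

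$$\mathcal S_\kappa=\Big\{\mathbf u\ge0:\ \sum_{n\in\mathcal N}u_n\le1\text{ for every }\kappa\text{-conflicting }\mathcal N\Big\}.$$

For $\kappa>1$ and $b\le1$, relation (3) is a strict partial order, and the conflicting sets are its antichains.

### B. Scheme Description

The scheme uses $W$ to select a chain, which we relabel as $1\prec_K\dots\prec_Kh$. All other tiers stay silent. Set

$$p_n=\frac{z^*}{\lambda_nR_n^2}\le\frac12,\qquad g_{ij}^2=K^{(j-i)/2}R_j^2\frac{D_i}{D_j}\quad(i<j).$$

For each tier, $W$ contains an infinite list of independent Aloha patterns, each including every label independently with probability $p_n$. For $n=h,h-1,\dots,1$, the scheduler takes two steps.

1. It marks a tier-$n$ pair as *blocked* if its transmitter is within $g_{nj}$ of an active receiver of some tier $j>n$.
2. It announces the index $I_n$ of the first pattern with no blocked pair. That pattern becomes $X_n$.

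*Lemma 1:* For each $\eta\in(0,1)$ there is $K_0>1$, independent of $N$, such that $(1-\eta)\mathcal S_K\subseteq\mathcal C(b)$ for all $K\ge K_0$ and $0<b\le1$.

*Proof:* See Appendix A. ∎

## V. Lower Bounds on Topology Information

We first record the standard link between information and exponential moments.

*Lemma 2:* Let $X$ be a function of $(W,\Phi)$ with countably many values for each $W$. Let $f\ge0$ satisfy $\log\mathbb E[e^{f(W,x,\Phi)}\mid W]\le\psi(W,x)$ for each fixed $x$. Then

$$\mathbb Ef(W,X,\Phi)\le\mathbb E\psi(W,X)+H(X\mid W).$$

*Proof:* Condition on $W$. Jensen's inequality gives

$$\mathbb P(X=x)\,e^{\mathbb E[f\mid X=x]}\le\mathbb E[e^f\mathbf 1_{X=x}]\le e^{\psi(W,x)}.$$

Take logarithms and average. ∎

### A. Tiers with Comparable Distances

The simplex bound holds approximately in a finite square, uniformly over the number of pairs and their powers.

*Lemma 3:* For each $\eta>0$ there is $\ell_0$ with the following property. Fix finitely many active pairs, with arbitrary powers and T-R distances at most $R$. Place them independently, with uniform directions and with receivers uniform in a square of side $\ell\ge\ell_0R$. Then $\mathbb E\sum_kR_k^2\rho_k\le(1+\eta)\theta\ell^2$.

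*Proof:* See Appendix B. ∎

Because this bound also applies to every subset of the pairs, it controls higher moments as well. This leads to the first information bound.

*Lemma 4:* For each $\eta>0$ there is $B_\eta$ with the following property. Consider any scheduler, with or without power control. Let $\mathcal N$ be a set of tiers with distances at most $R$, and let $E$ be an event determined by $(W,\Phi)$. For all large $A$,

$$\mathbb E\Big[\mathbf 1_E\sum_{n\in\mathcal N}Z_n\Big]\le(1+\eta)\theta A\,\mathbb P(E)+B_\eta R^2\Big(1+\sum_{n\in\mathcal N}H(X_n\mid W)\Big).$$

*Proof:* See Appendix C. ∎

### B. Tiers with Unequal Received Powers

The second bound shows that no scheduler can avoid the price $D_i/D_j$ paid by guard zones. Given $\epsilon>0$, let $O_i$ be the event that $|X_i|\ge\epsilon A/R_i^2$.

*Lemma 5:* For all $\epsilon,\eta>0$ there is $K_1>1$ with the following property. Suppose that

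$$b\le1/K_1,\qquad Q_i\ge K_1Q_j,\qquad D_i/D_j\ge K_1b.$$

Then every sequence of fixed-power schedulers with budget $b$ satisfies $\mathbb E[\mathbf 1_{O_i}Z_j]\le\eta A+o(A)$.

*Proof:* See Appendix D. ∎

## VI. Throughput Region and α-Fair Gain

*Theorem 6:* For every $N$ and $\eta\in(0,1)$ there is $K$ such that every network of $N$ dense tiers and every $0<b\le1/K$ satisfy

$$(1-\eta)\,\mathcal S_K\ \subseteq\ \mathcal C(b)\ \subseteq\ (1+\eta)\,\mathcal S_{1/K}.$$

*Proof:* See Appendix E. ∎

*Remark:* Call a sequence of $N$-tier networks and budgets *separated* if $b\to0$ and, for all $i\ne j$, each of $Q_i/Q_j$ and $D_i/(bD_j)$ tends to zero or infinity. For every fixed $K$, the relations $\prec_K$ and $\prec_{1/K}$ then eventually equal one limiting order. Hence $\mathcal C(b)$ converges to the convex hull of the indicator vectors of its chains (see Appendix A). For example, if $R_n^2=b^{-s_n}$ and $Q_n=b^{q_n}$ with generic exponents, then

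$$i\prec j\iff0<\beta(q_j-q_i)<s_j-s_i-1.$$

The limit is $\Sigma$ for the empty order and $[0,1]^N$ for a total order. The order is empty for any fixed network, including the one simulated in [1], so large gains require widely separated distances.

With power control, only the distances matter. For $\varrho\ge1$, let $\mathcal R(\varrho)$ consist of all $\mathbf u\ge0$ such that $\sum_{n\in\mathcal N}u_n\le1$ whenever $\max_{\mathcal N}R_n^2\le\varrho\min_{\mathcal N}R_n^2$.

*Theorem 7:* For each $\eta\in(0,1)$ there is $K$, independent of $N$, such that every network of dense tiers and every $0<b\le1/K$ satisfy

$$(1-\eta)\,\mathcal R(K/b)\ \subseteq\ \mathcal C_{\rm pc}(b)\ \subseteq\ (1+\eta)\,\mathcal R\big(1/(Kb)\big).$$

The inner bound is attained with one fixed power per tier.

*Proof:* See Appendix F. ∎

*Corollary 8:* Fix an integer $h\ge2$, let $\Delta\to\infty$, and let $b>0$ depend on $\Delta$.

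1. If $b\Delta^{2/(h-1)}\to\infty$, then $h$ dense tiers with distances in geometric progression from $1$ to $\Delta$, and suitable fixed powers, simultaneously achieve $u_n\ge1-o(1)$.
2. If $b\Delta^{2/(h-1)}\to0$, then $\sum_nu_n\le h-1+o(1)$ for any number of tiers with distances in $[1,\Delta]$, even with power control.

*Proof:* Fix $\eta$ and apply Theorem 7. In the first case, use the budget $b'=\min\{b,1/K\}$. Consecutive squared distances eventually have ratio above $K/b'$, so $\mathcal R(K/b')=[0,1]^h$. In the second case, $[1,\Delta^2]$ is eventually covered by $h-1$ intervals of ratio $1/(Kb)$. Finally let $\eta\to0$. ∎

We now return to the objective of [1], which in our notation is

$$U_\alpha(\mathbf u)=\sum_n\frac{(\theta u_n/R_n^2)^{1-\alpha}}{1-\alpha}\quad(\alpha\ne1),\qquad U_1(\mathbf u)=\sum_n\log\frac{\theta u_n}{R_n^2}.$$

Define the gain $G_\alpha\ge1$ by $\sup_{\mathcal C(b)}U_\alpha=\max_{G_\alpha\Sigma}U_\alpha$. It is the factor by which all throughputs of power-optimized Aloha must be multiplied to match the best scheduler. The gain over the optimum of [1], whose powers are fixed, is at least as large.

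The entropy $H(\mathcal G)$ of an $N$-vertex graph is the minimum of $-\frac1N\sum_n\log u_n$ over its stable set polytope.

*Corollary 9:* Fix $N$, and consider networks of $N$ dense tiers.

1. Along a separated sequence, $G_1\to e^{H(\mathcal G)}$, where $\mathcal G$ is the comparability graph of the limiting order. As $b\to0$, the supremum of $G_1$ over all networks tends to $N$.
2. For each fixed $\alpha\in[0,\infty)\setminus\{1\}$, $G_\alpha\to1$ as $b\to0$, uniformly over networks. This remains true with power control.

*Proof:* See Appendix G. ∎

*Remark:* For $\alpha\ne1$, the utility is dominated by the shortest or the longest links, so it places little value on serving distant scales together. Proportional fairness weights all scales equally.

## VII. Numerical Example

The constants above are not optimized, but the gain is already substantial at finite parameters. Take $\gamma=4$, $L=1$, and $T_1=\mathsf r_1=1$, so that $z^*=2/\pi^2$. Use two tiers with $R_2=100R_1$ and $Q_1=100Q_2$, and choose the guard radius $g_{12}=25R_1$.

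In the calculation of Appendix A, the blocking term is $1/(8\pi)$. The cross-tier interference terms are $0.1$ for tier 1 and $0.32/\pi$ for tier 2. Independence of the tiers' attempts and the Poisson generating functional give

$$u_1\ge e^{-0.1-1/(8\pi)}>0.869,\qquad u_2\ge e^{-0.32/\pi}>0.903.$$

Thus $G_1>1.77$, although fewer than 4% of the short links are blocked on average. If $p_1\le0.1$, the first inequality in (4) below shows that $b=0.27$ suffices.

## VIII. Conclusion

With a small budget of position information, the improvement available over multi-tier Aloha is governed by an explicit order on the tiers. Along separated sequences, nested guard zones are asymptotically optimal, and the proportionally fair gain ranges from one to $N$. We have not determined the exact region when the ratios $Q_i/Q_j$ or $D_i/(bD_j)$ are of order one, when the budget is large, or when the scheduler observes fading.

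## Appendix A: Proof of Lemma 1

*Throughput.* Fix a chain. An Aloha pattern conditioned to avoid the blocked pairs has the same law as an unconditioned pattern with those pairs deleted. We use the latter description and call the pairs of the unconditioned pattern *attempts*. The attempts of different tiers are independent Poisson processes. In tier $n$, their transmitters and receivers each have intensity at most $z^*/R_n^2$.

For $t=j-i>0$, the definitions give

$$\frac{Q_j}{Q_i}\le K^{-t},\qquad\frac{g_{ij}^2}{R_j^2}\le bK^{-t/2},\qquad\frac{P_i\,g_{ij}^{2-\gamma}}{R_i^2Q_j}=K^{-t(\gamma-2)/4}.$$

Consider a typical attempt of tier $n$. By Slivnyak's theorem, the product in (1) over the other tier-$n$ attempts has mean at least $e^{-C_lz^*}$. Campbell's formula bounds the three remaining losses.

- The blocking probability is at most $\sum_{j>n}\pi z^*g_{nj}^2/R_j^2\le b\epsilon_1$, where $\epsilon_1=\pi z^*/(\sqrt K-1)$.
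- Over attempts of tiers $j>n$, the expected sum of one minus the factor in (1) is at most $C_Lz^*\sum_{j>n}(Q_j/Q_n)^\delta\le C_Lz^*/(K^\delta-1)=:\epsilon_2$.
- If the pair is active, all active transmitters of a tier $i<n$ lie beyond $g_{in}$ from its receiver. Over attempts beyond these radii, the corresponding expected sum is at most

$$\sum_{i<n}\frac{z^*}{R_i^2}\int_{|x|>g_{in}}\frac{T_LP_i}{Q_n|x|^\gamma}\,dx\le\frac{2\pi T_Lz^*}{(\gamma-2)(K^{(\gamma-2)/4}-1)}=:\epsilon_3.$$

Numbers in $[0,1]$ satisfy $t_0\prod_mt_m\ge t_0-\sum_m(1-t_m)$. The expected number of attempts is $z^*A/R_n^2$. Therefore

$$\frac{\mathbb EZ_n}{\theta A}\ge1-\frac{\mathsf r_L(\epsilon_1+\epsilon_2+\epsilon_3)}{F(z^*)},$$

which exceeds $1-\eta$ for large $K$.

*Information.* Let $V_n$ count the blocked pairs of tier $n$, so that $\mathbb EV_n\le\lambda_nAb\epsilon_1$. Given $\Phi$ and the schedules of tiers $j>n$, the index $I_n$ is geometric with mean $(1-p_n)^{-V_n}$. Comparison with the distribution $6/(\pi^2t^2)$ on the positive integers gives $H(I_n)\le2\,\mathbb E\log I_n+1$. Since $X_n$ is determined by $(W,I_n)$, Jensen's inequality yields

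$$H(X_n\mid W)\le2\,\mathbb E[V_n]\log\frac1{1-p_n}+1\le\frac{4z^*\epsilon_1bA}{R_n^2}+1.\tag{4}$$

This implies (2) once $4z^*\epsilon_1\le(1-\eta)\theta$.

*Time sharing.* Both sides of (2) average when $W$ selects the chain at random. It remains to show that $\mathcal S_K$ is the convex hull of the indicator vectors of chains, including the empty chain. These vectors lie in $\mathcal S_K$, because a chain meets an antichain at most once.

Conversely, let $\mathbf u\in\mathcal S_K$ be rational with common denominator $q$. Replace tier $n$ by $qu_n$ mutually incomparable copies. No antichain has more than $q$ elements, so Dilworth's theorem [13] partitions the copies into $q$ chains, some possibly empty. A uniformly chosen one contains tier $n$ with probability $u_n$. Rational points are dense in $\mathcal S_K$ and the convex hull is closed, which completes the proof.

## Appendix B: Proof of Lemma 3

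Scale to $\ell=1$. Fix $d\in(0,1/4)$ and suppose that $R\le d^3$. Let $V$ be the supremum of $\mathbb E\sum_kR_k^2\rho_k$ over all such collections of at most $M'$ pairs. It is finite, and we bound it independently of $M'$.

Every point of the square is the vertex of a quarter disc of radius $1/2$ contained in the square. Hence the density of each transmitter is at least $1/4$ throughout the square. It equals one at points of the square farther than $d$ from the boundary.

Given $y_k=y$, the factors in (1) are independent across $m$. The factor of pair $m$ has mean $1-q\le e^{-q}$, where

$$q=\mathbb E\,\frac1{1+(|x_m-y|/s)^\gamma},\qquad s=\Big(\frac{T_lP_m}{Q_k}\Big)^{1/\gamma}.$$

Note that $q$ increases with $s$. Define

$$\chi=\frac1{c_\gamma}\int_{|x|\le T_L^{-1/\gamma}/d}\frac{dx}{1+|x|^\gamma},$$

which tends to one as $d\to0$. If $s\le T_L^{1/\gamma}d^2$, integration over a disc or quarter disc of radius $d$ around $y$ gives

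$$q\ge\begin{cases}\chi c_\gamma s^2,&\text{if }y\text{ is farther than }2d\text{ from the boundary},\\ \chi c_\gamma s^2/16,&\text{always.}\end{cases}\tag{5}$$

Let $M=\lceil d^{-5}\rceil$, and call the $M$ most powerful pairs *leading*. Any $M$ or fewer pairs contribute at most $Md^6\mathsf r_L\le2d\mathsf r_L$, so we may assume that there are more than $M$. To bound the other contributions, lower all leading powers to the smallest of them, $P_*$.

First consider the nonleading pairs with $P_*/Q_k>d^{2\gamma}$. By (5) and monotonicity, each leading pair has $q\ge\chi C_1d^4/16$, for every $y$ and $l$. Together, the leading pairs multiply the mean rate of pair $k$ by at most $e^{-\chi C_1/(16d)}$. Without them, the total mean contribution is at most $V$. This class therefore contributes at most $e^{-\chi C_1/(16d)}V$.

For each remaining nonleading pair, (5) applies to every interferer. Using the lowered powers, put

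$$S=\sum_mP_m^\delta,\qquad z_k=R_k^2(S-P_k^\delta)/P_k^\delta.$$

The boundary strip has area at most $8d$, so

$$\mathbb E\rho_k\le F(\chi z_k)+8d\,F(\chi z_k/16)\le\frac{(1+128d)\theta}{\chi z_k}.$$

Since $S\ge(M+1)P_k^\delta$, we have $R_k^2/z_k\le(1+1/M)P_k^\delta/S$. Summing all contributions gives

$$V\le2d\mathsf r_L+e^{-\chi C_1/(16d)}V+(1+1/M)(1+128d)\theta/\chi.$$

For small $d$, this implies $V\le(1+\eta)\theta$ for every $M'$. Take $\ell_0=d^{-3}$.

## Appendix C: Proof of Lemma 4

Let $(1+\eta')^2=1+\eta$. Take $\ell_0$ from Lemma 3 for $\eta'$, enlarged so that $\theta\ell_0^2\ge\mathsf r_L$. Tile the square with equal blocks of side $\ell\in[\ell_0R,2\ell_0R]$, and put $v=(1+\eta')\theta\ell^2$.

*One block.* Consider a fixed collection of pairs placed in one block as in Lemma 3. Let $w_k=R_k^2\rho_k/v\in[0,1]$. Let $\sigma_h$ be the $h$th elementary symmetric polynomial of the $w_k$.

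Color the pairs independently and uniformly with $h$ colors. Let $S_c$ be the sum of $R_k^2\rho_k/v$ over color $c$, with the rates recomputed after deleting all other colors. Given the coloring, the $S_c$ are independent, and each has mean at most one by Lemma 3.

Deleting interferers increases rates. Hence $\prod_cS_c$ is at least the sum of $\prod_kw_k$ over all $h$-subsets whose members have distinct colors. Each subset has this property with probability $h!/h^h$. Therefore

$$\mathbb E\sigma_h\le h^h/h!\le e^h.$$

For $\tau>0$, let $\tau'=e^\tau-1$. Convexity gives $e^{\tau w_k}\le1+\tau'w_k$. Fixing $\tau$ small enough in terms of $\eta'$, we obtain

$$\mathbb Ee^{\tau\sum_kw_k}\le1+\tau'+\sum_{h\ge2}(e\tau')^h\le e^{(1+\eta')\tau}.\tag{6}$$

*All blocks.* Fix $W$ and deterministic schedules for the tiers in $\mathcal N$. Let $\tilde Z\ge\sum_{\mathcal N}Z_n$ be the sum recomputed without the other tiers, and without interference between pairs whose receivers lie in different blocks. Given the assignment of receivers to blocks, the blocks are independent and (6) applies to each. Thus

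$$\log\mathbb E[e^{\tau\tilde Z/v}\mid W]\le(1+\eta')\tau A/\ell^2.$$

Apply Lemma 2 with $X=((X_n)_{n\in\mathcal N},\mathbf 1_E)$, $f=\mathbf 1_E\tau\tilde Z/v$, and $\psi=\mathbf 1_E(1+\eta')\tau A/\ell^2$. We have $H(X\mid W)\le1+\sum_{\mathcal N}H(X_n\mid W)$. Multiplying by $v/\tau$ proves the lemma, with $B_\eta=4(1+\eta')\theta\ell_0^2/\tau$.

## Appendix D: Proof of Lemma 5

*Packing.* Suppose that a square of side at most $R_n$ contains $h$ active tier-$n$ receivers. Each of their transmitters is within $3R_n$ of each of these receivers. Even with all other tiers deleted, the square contributes at most $R_n^2\phi(h)$ to $Z_n$, where

$$\phi(h)=\mathsf r_L\,h\,(1+3^{-\gamma}T_1)^{1-h}.$$

This function is bounded and tends to zero. Tiling and (2) give

$$Z_n\lesssim A,\qquad H(X_n\mid W)\lesssim bA/R_n^2+o(A).\tag{7}$$

*Cells.* Let $g^2=R_j^2D_i/D_j=R_i^2(Q_i/Q_j)^\beta$, so that $P_i/Q_j=R_i^2g^{\gamma-2}$. For a constant $J\ge1$, tile the square with equal cells of side $s\in[g/(2J),g/J]$. Put $\mu=\epsilon s^2/R_i^2$. The hypotheses imply

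$$\mu\ge\frac{\epsilon K_1^\beta}{4J^2},\qquad\frac{bR_j^2}{s^2}\le\frac{4J^2}{K_1}.\tag{8}$$

We take $K_1$ large enough that $s\ge R_i$. Call a cell *sparse* if it holds fewer than $\mu/2$ active tier-$i$ receivers.

A tier-$j$ receiver in a nonsparse cell has at least $\mu/2$ active tier-$i$ transmitters within distance $3s$. Their product in (1) is at most

$$\Big(1+\frac\mu2\cdot\frac{T_1P_i}{Q_j(3s)^\gamma}\Big)^{-1}\lesssim\frac1{\epsilon J^{\gamma-2}}.$$

By the packing bound, nonsparse cells contribute $\lesssim A/(\epsilon J^{\gamma-2})$ to $Z_j$.

*Cost of sparse cells.* Fix a deterministic set of at least $\epsilon A/R_i^2$ active tier-$i$ labels. The number of their receivers in any $h$ given cells is binomial, with mean at least $h\mu$. By Chernoff's bound, these cells are all sparse with probability at most $e^{-h\mu/8}$.

Let $\mathcal T$ be a family of cells chosen independently of the tier-$i$ positions, and let $\xi$ count its sparse cells. Summing over the possible sets of sparse cells gives

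$$\mathbb E[e^{\mu\xi/8}\mid\mathcal T]\le2^{|\mathcal T|}.\tag{9}$$

*Case 1: $s\ge R_j$.* Let $\mathcal T$ contain all $A/s^2$ cells. By packing, each contributes $\lesssim s^2$ to $Z_j$. Apply Lemma 2 with $X=X_i$ and $f=\mathbf 1_{O_i}\mu\xi/8$. By (7) and (9),

$$s^2\,\mathbb E[\mathbf 1_{O_i}\xi]\lesssim\frac{s^2}\mu\Big(\frac{bA}{R_i^2}+\frac A{s^2}\Big)+o(A)=\Big(\frac b\epsilon+\frac1\mu\Big)A+o(A).$$

*Case 2: $s<R_j$.* Tile the square separately with boxes of side in $[R_j/2,R_j]$. Boxes holding more than $J$ active tier-$j$ receivers contribute at most $4A\sup_{h>J}\phi(h)$.

Let $\mathcal T$ consist of the cells containing an active tier-$j$ receiver from any of the other boxes. Then $|\mathcal T|\le4JA/R_j^2$, and each cell contributes $\lesssim R_j^2$. For deterministic schedules of tiers $i$ and $j$, this family depends only on tier-$j$ positions, so (9) applies. Use Lemma 2 with $X=(X_i,X_j)$ and the same $f$. Since $R_i\le R_j$,

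$$R_j^2\,\mathbb E[\mathbf 1_{O_i}\xi]\lesssim\frac{R_j^2}\mu\Big(\frac{bA}{R_i^2}+\frac{JA}{R_j^2}\Big)+o(A)=\Big(\frac{bR_j^2}{\epsilon s^2}+\frac J\mu\Big)A+o(A).$$

In both cases, (8) yields

$$\frac{\mathbb E[\mathbf 1_{O_i}Z_j]}A\lesssim\frac1{\epsilon J^{\gamma-2}}+\sup_{h>J}\phi(h)+\frac{J^2}{\epsilon K_1}+\frac{J^3}{\epsilon K_1^\beta}+o(1).$$

Choose $J$ large, and then choose $K_1$ large.

## Appendix E: Proof of Theorem 6

The inner bound is Lemma 1. For the outer bound, set $\epsilon=\eta\theta/(4N\mathsf r_L)$. Take $K_1$ from Lemma 5 with parameters $\epsilon$ and $\eta\theta/(4N^2)$, and let $K\ge\max\{K_0,K_1\}$.

Let $\mathcal N$ be $(1/K)$-conflicting. For distinct $i,j\in\mathcal N$, this means that

$$Q_j\le KQ_i\quad\Longrightarrow\quad D_i/D_j>Kb.\tag{10}$$

Call tier $i$ *loaded* when $O_i$ occurs. Let $E_i$ be the event that $i$ has the largest $Q_i$ among the loaded tiers of $\mathcal N$, with ties broken by index. These events are disjoint. Put

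$$\mathcal N_i=\{j\in\mathcal N:Q_i/K_1<Q_j\le Q_i\}.$$

A tier that is not loaded has $Z_n\le\epsilon\mathsf r_LA$. Hence

$$\sum_{n\in\mathcal N}Z_n\le\frac{\eta\theta A}4+\sum_{\substack{i,j\in\mathcal N\\Q_j\le Q_i/K_1}}\mathbf 1_{O_i}Z_j+\sum_{i\in\mathcal N}\mathbf 1_{E_i}\sum_{j\in\mathcal N_i}Z_j.\tag{11}$$

By (10) and Lemma 5, the middle term has mean at most $\eta\theta A/4+o(A)$.

For distinct $j,n\in\mathcal N_i$, we have $Q_n\le KQ_j$, so (10) gives

$$\frac{R_n^2}{R_j^2}=\frac{D_n}{D_j}\Big(\frac{Q_j}{Q_n}\Big)^\beta\le\frac{K_1^\beta}{Kb}.$$

This also holds for $j=n$, because $Kb\le1$. By (7),

$$\Big(\max_{n\in\mathcal N_i}R_n^2\Big)\sum_{j\in\mathcal N_i}H(X_j\mid W)\lesssim\frac{NK_1^\beta}KA+o(A).$$

Apply Lemma 4 to each $(\mathcal N_i,E_i)$, with parameter $\eta/4$. For large $K$, the last term of (11) has mean at most $(1+\eta/2)\theta A+o(A)$. Adding the three terms proves $\sum_{\mathcal N}u_n\le1+\eta$.

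## Appendix F: Proof of Theorem 7

*Inner bound.* Take $K\ge K_0^{1+\beta}$, with $K_0$ from Lemma 1. Define $\tau$ by $(K/b)^\tau=K_0$, and assign the powers $P_n=R_n^{\gamma-2\tau}$. If $R_j^2/R_i^2=(K/b)^t$ with $t>1$, then

$$\frac{Q_i}{Q_j}=K_0^t\ge K_0,\qquad\frac{D_j}{D_i}=\Big(\frac K{bK_0^\beta}\Big)^t\ge\frac{K_0}b.$$

Thus $i\prec_{K_0}j$. The squared distances in any $K_0$-conflicting set therefore have ratio at most $K/b$. Hence $\mathcal R(K/b)\subseteq\mathcal S_{K_0}$, and Lemma 1 applies.

*Outer bound.* Suppose that the squared distances in $\mathcal N$ have ratio at most $1/(Kb)$. Put $\bar Z=\sum_{\mathcal N}\mathbb EZ_n$, which is finite. Lemma 4, applied to the sure event with parameter $\eta/2$, combines with (2) to give

$$\bar Z\le(1+\eta/2)\theta A+(B_{\eta/2}/K)\bar Z+o(A).$$

For large $K$, independent of $N$, this yields $\bar Z\le(1+\eta)\theta A+o(A)$.

## Appendix G: Proof of Corollary 9

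*Case 1: $\alpha=1$.* Here $G_1=N\sup_{\mathcal C(b)}(\prod_nu_n)^{1/N}$. Along a separated sequence, Theorem 6 places $\mathcal C(b)$ within factors $1\pm o(1)$ of the convex hull of the chains. That hull is the stable set polytope of the complement $\overline{\mathcal G}$. Thus $G_1\to Ne^{-H(\overline{\mathcal G})}$.

Comparability graphs are perfect, and every perfect $N$-vertex graph satisfies $H(\mathcal G)+H(\overline{\mathcal G})=\log N$ [14]. This gives the stated limit.

The limit equals $N$ for a total order, which is obtained with $Q_n=b^n$ and $R_n^2=b^{-(\beta+2)n}$. Conversely, the single-tier constraints in Theorem 6 give $G_1\le N+o(1)$ uniformly over networks.

For the remaining cases, fix $\eta$, take $K$ from Theorem 7, and let $\varrho=1/(Kb)\to\infty$. Consider $\mathbf u\in\mathcal R(\varrho)$, and write $\Psi(\mathbf u)=\sum_n(u_n/R_n^2)^{1-\alpha}$.

*Case 2: $0\le\alpha<1$.* Scale so that $\min_nR_n=1$, which gives $\max_\Sigma\Psi\ge1$. The coordinates with $R_n^2\le\varrho$ sum to at most one. Each other coordinate adds at most $\varrho^{\alpha-1}$ to $\Psi$. Therefore

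$$\Psi(\mathbf u)\le(1+N\varrho^{\alpha-1})\max_\Sigma\Psi.$$

*Case 3: $\alpha>1$.* Now $\Psi$ is to be minimized. Scale so that $\max_nR_n=1$, which gives $\Psi(\mathbf u)\ge1$. Form $\mathbf u'$ by replacing $u_n$ with $\varrho^{-1/2}$ whenever $R_n^2<1/\varrho$. Then

$$\mathbf u'\in(1+N\varrho^{-1/2})\Sigma,\qquad\Psi(\mathbf u')\le\big(1+N\varrho^{(1-\alpha)/2}\big)\Psi(\mathbf u).$$

In Cases 2 and 3, the homogeneity of $\Psi$ and Theorem 7 give $G_\alpha\le1+\eta+o(1)$, uniformly over networks and with power control allowed. Let $\eta\to0$.
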